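\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\C{\mathbb C}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sech}{sech}

\title{The Width of Flicker-Induced Stripes Determines\\ a Short-Tailed Neural Field Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flickering region induces drifting stripes in the unlit part of a linear Amari-type neural field. We ask whether their width, as a function of the flicker frequency, determines the connectivity kernel. We prove that it does among bounded even kernels of $L^1$ norm less than one that have a short tail. This means that the tail has constant sign, is comparable to a log-concave function, and either has compact support or decays superexponentially with a mild regularity condition. The rest of the kernel is arbitrary. It suffices to know the width on one interval above a kernel-dependent frequency threshold, or at all large integer frequencies. The statement fails for exponential tails: we deform the kernel $-\frac14e^{-|x|}$ through a continuum of kernels without changing the width or the drift at any frequency $\lambda\ge2$. We also obtain the high-frequency width and the direction of drift for every short-tailed kernel.
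\end{abstract}

\section{Introduction}

Neural fields encode the wiring of a sheet of cortex in a single function, the connectivity kernel \cite{amari}, and have long been used to explain geometric percepts that are absent from the stimulus \cite{EC}. Tamekue, Prandi and Chitour \cite{TPC1,TPC2} modelled the illusions of MacKay \cite{mackay} and of Billock and Tsou \cite{BT} as responses of a stable field to localized static inputs. Bolelli and Prandi \cite{BP} extended this approach to flicker. The model is
\begin{equation}\label{eq:field}
\frac{\partial u}{\partial t}=-u+\omega*f(u)+I,
\end{equation}
with kernel $\omega$, firing rate $f$ and input $I$. For linear $f$ and a difference of Gaussians $\omega$, they found that a half-plane flickering at frequency $\lambda$ fills the other half with moving stripes. The width of these stripes grows like $2\sigma_2\sqrt{2\log\lambda}$, where $\sigma_2$ is the range of the inhibition.

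The width therefore reveals one number about the kernel. In the spirit of Kac \cite{kac}, we ask how much more it reveals: \emph{do the widths of the stripes determine $\omega$?}

The question is suggested by the way perception is modelled in these works. The percept is only the sign of $u$. Far from the flicker, $u$ is a damped wave, and its sign shows the wavelength while hiding the amplitude and the rate of damping. Methods for reconstructing neural field kernels \cite{PG,alswaihli} take the activity $u$ itself as data, and so do not apply. If the damping were also known, the kernel would follow at once by analytic continuation. Kramers--Kronig relations \cite{toll} recover damping from wavelength when the complex wavenumber is holomorphic in a whole half-plane of frequencies. Here the wavenumber is a branch of the inverse of an unknown entire function, and we have no control over its branch points at bounded frequencies. To our knowledge, this inverse problem has not been considered before.

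We show that the answer is positive for kernels with a \emph{short tail} (Definition~\ref{def:tail}). The condition asks for a tail of constant sign, comparable to a log-concave function, with compact support or regular superexponential decay. It covers all nonzero finite combinations of centred Gaussians and all nonzero compactly supported piecewise polynomial kernels, and it survives arbitrary bounded even changes away from the tail. Two such kernels coincide if their widths agree on an interval of sufficiently high frequencies, or at all large integers (Theorem~\ref{thm:main}). Exponential tails behave differently: a continuum of kernels can have the same stripes at all high frequencies (Theorem~\ref{thm:counter}).

The proof first solves the direct problem for short-tailed kernels, which extends the width law of \cite{BP} beyond differences of Gaussians. A reflection argument then shows that two kernels with the same widths have Laplace transforms that, up to a shift and a sign, are extremely close on the positive axis. A theorem of Beurling \cite{beurling} limits how small an entire function can be on a ray, but the difference of the transforms falls exactly on its borderline. We get past the borderline with a quadratic auxiliary function in which further terms cancel, a strategy familiar from transcendence theory.

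\subsection{Structure of the paper}

Section~\ref{sec:model} sets up the model and defines the width. Section~\ref{sec:direct} computes the width for short-tailed kernels. Section~\ref{sec:inverse} contains the uniqueness theorem and the analysis of exponential tails. In Section~\ref{sec:visual} we pass to planar fields with an unknown nonlinear firing rate, observed at low contrast. Two lemmas of asymptotic analysis are proved in Appendix~\ref{app}.

\subsection*{Notation}

We write $H$ for the Heaviside function and $\Log$ for the principal logarithm. Positive constants $c,C$ may change from line to line. Kernels that agree almost everywhere are identified. We work with the two-sided Laplace transform
\[
M(s)=\int_\R\omega(x)e^{sx}\,dx,
\]
which is $\hat\omega(is/2\pi)$ in the Fourier convention of \cite{BP}.

\section{Neural field model with localized flicker}\label{sec:model}

The following assumptions are in force throughout.
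\begin{enumerate}
\item The kernel $\omega\in L^1(\R)\cap L^\infty(\R)$ is real and even, and $\|\omega\|_1<1$.
\item The firing rate is $f(u)=u$, except in Section~\ref{sec:visual}.
\item The input is $I(x,t)=H(-x)\cos(\lambda t)$, with $\lambda>0$.
\end{enumerate}
For any $1$-Lipschitz $f$ with $f(0)=0$, $f'(0)=1$ and any bounded periodic input, the condition $\|\omega\|_1<1$ gives a unique bounded periodic solution $u^\star$, which attracts all bounded solutions \cite{BP}. Under our assumptions it is
\begin{equation}\label{eq:U}
u^\star(x,t)=\Re\big(U_\lambda(x)e^{i\lambda t}\big),\qquad
U_\lambda=\sum_{n\ge0}\frac{\omega^{*n}*H(-\,\cdot)}{(1+i\lambda)^{n+1}}.
\end{equation}

\subsection{Stripes and their width}

\begin{definition}\label{def:width}
The kernel \emph{produces stripes} at frequency $\lambda$ if there are $c_\lambda\ne0$ and $s_\lambda\in\C\setminus\R$ such that $U_\lambda(x)\sim c_\lambda e^{-s_\lambda x}$ as $x\to+\infty$. Their \emph{width} is
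\[
W(\lambda)=\pi/|\Im s_\lambda|.
\]
\end{definition}

In this situation, uniformly in $t$,
\begin{equation}\label{eq:wave}
u^\star(x,t)=|c_\lambda|e^{-x\Re s_\lambda}\big(\cos(\lambda t-x\Im s_\lambda+\arg c_\lambda)+o(1)\big).
\end{equation}
The stripes drift away from the flicker if $\Im s_\lambda>0$ and towards it if $\Im s_\lambda<0$. The width is the quantity $1/(2\Re z_0)$ of \cite{BP}. We locate $s_\lambda$ by the residue method of \cite{TPC1,BP}, in the following form.

\begin{proposition}\label{prop:far}
Assume that $\omega e^{\beta_0x}\in L^1$ for some $\beta_0>0$ and that $M$ extends meromorphically to a strip $0\le\Re s\le b$. Assume that in this strip $M\to0$ uniformly as $|\Im s|\to\infty$, and that $M$ is square integrable at infinity on each vertical line. Let $s_\lambda$ be a simple root of
\begin{equation}\label{eq:disp}
M(s)=1+i\lambda
\end{equation}
with $0<\Re s_\lambda<b$, and suppose that no other root satisfies $0\le\Re s\le\Re s_\lambda$. Then $\omega$ produces stripes at frequency $\lambda$, with exponent $s_\lambda$.
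\end{proposition}

\begin{proof}
Put $\zeta=1+i\lambda$. Decrease $\beta_0$ so that $\beta_0<\Re s_\lambda$ and $\int|\omega|e^{\beta_0x}dx<1$. The series \eqref{eq:U} then converges in $L^1(e^{\beta_0x}dx)$. The function $U_\lambda-H(-\,\cdot)/\zeta=\omega*U_\lambda/\zeta$ is continuous, and its Laplace transform $M/(\zeta s(\zeta-M))$ is integrable on the line $\Re s=\beta_0$. Hence
\begin{equation}\label{eq:inv}
U_\lambda(x)=\frac1{2\pi i}\int_{\Re s=\beta_0}\frac{M(s)e^{-sx}}{\zeta s(\zeta-M(s))}\,ds,\qquad x>0.
\end{equation}
The strip contains finitely many roots, so there is $\beta\in(\Re s_\lambda,b)$ such that $s_\lambda$ is the only one with $0\le\Re s\le\beta$. Poles of $M$ are removable singularities of the integrand. Moving the line to $\Re s=\beta$ gives
\[
U_\lambda(x)=\frac{e^{-s_\lambda x}}{s_\lambda M'(s_\lambda)}+O(e^{-\beta x}).
\]
Finally, $s_\lambda\notin\R$ because $M$ is real on the real axis.
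\end{proof}

\subsection{Short-tailed kernels}

\begin{definition}\label{def:tail}
The kernel has a \emph{short tail} if there are $0<x_0<R\le\infty$, a sign $\kappa\in\{1,-1\}$ and a convex function $V:(x_0,R)\to\R$ such that
\begin{equation}\label{eq:tail}
C^{-1}e^{-V}\le\kappa\omega\le Ce^{-V}\qquad\text{on }(x_0,R),
\end{equation}
and one of the following holds:
\begin{enumerate}
\item $R<\infty$ and $\omega=0$ on $(R,\infty)$;
\item $R=\infty$, $V\in C^2$, and both $V'(x)$ and $x^2V''(x)$ tend to $+\infty$ as $x\to\infty$.
\end{enumerate}
The tail is \emph{excitatory} if $\kappa=1$ and \emph{inhibitory} if $\kappa=-1$.
\end{definition}

\begin{remark}
Nothing is required on $[-x_0,x_0]$, and $\omega$ need not be continuous anywhere. The definition admits tails comparable to $(R-x)^\alpha$ with $\alpha\ge0$, to $e^{-1/(R-x)}$, to $e^{-x^p}$ with $p>1$, and even to $e^{-x\log\log x}$.
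\end{remark}

For such kernels, $\omega e^{\gamma x}\in L^1\cap L^2$ for every real $\gamma$, and $M$ is entire. By the Riemann--Lebesgue lemma and Plancherel's theorem, $M$ has the decay required in Proposition~\ref{prop:far} in every strip.

\section{Stripe width for short-tailed kernels}\label{sec:direct}

In this section $\omega$ has a short tail, and we set
\[
N=\kappa M,\qquad m=N'/N.
\]
For large real $\gamma$, the number $m(\gamma)$ is the mean length of a connection when a connection of length $x$ is given the weight $e^{\gamma x}$.

\subsection{Inverting the Laplace transform}

The next lemma says that $N$ looks like an exponential near the positive axis, and is smaller away from it. It is in the tradition of Hayman's admissible functions \cite{hayman} and of the exponential tilting in \cite{BKR}. The proof is in Appendix~\ref{app:tilt}.

\begin{lemma}\label{lem:tilt}
As $\gamma\to+\infty$, the following hold.
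\begin{enumerate}
\item[(i)] $N(\gamma)\sim\int|\omega|e^{\gamma x}dx$, $m(\gamma)\to R$ and $m(\gamma)=N(\gamma)^{o(1)}$. If $R=\infty$, then $m(\gamma)\sim x_\gamma$, where $V'(x_\gamma)=\gamma$.
\item[(ii)] $N(\gamma+w/m(\gamma))/N(\gamma)\to e^w$, locally uniformly in $w\in\C$.
\item[(iii)] For large $\gamma$ and real $p,q$ with $|p|\le5/m(\gamma)$ and $|q|>|p|$, one has $|N(\gamma+iq)|<|N(\gamma+ip)|$.
\end{enumerate}
\end{lemma}

By (i), $m$ is eventually bounded below by a positive constant. Thus $\log N$ is an increasing bijection between two half-lines, and its inverse $\phi$ satisfies $\phi(\ell)=O(\ell)$.

\begin{lemma}\label{lem:phi}
For every $K>0$, the function $\phi$ extends holomorphically to a half-strip $\{\Re L>\ell_K,\ |\Im L|<K\}$, where $N(\phi(L))=e^L$ and $\phi(\bar L)=\overline{\phi(L)}$. With $\gamma=\phi(\ell)$,
\begin{equation}\label{eq:phi}
m(\gamma)\big(\phi(\ell+w)-\gamma\big)\to w\qquad(\ell\to+\infty)
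\end{equation}
locally uniformly in $w$. For large $\ell$, every $s$ with $|s-\gamma|\le4/m(\gamma)$ equals $\phi(\ell+w)$ for some $|w|\le5$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}(ii), the functions $g_\gamma(w)=\log\big(N(\gamma+w/m(\gamma))/N(\gamma)\big)$, with $g_\gamma(0)=0$, converge to the identity on every disc. So on every disc they are eventually univalent, and their inverses converge to the identity too. The formula $\phi(\ell+w)=\gamma+g_\gamma^{-1}(w)/m(\gamma)$ holds for real $w$ and extends $\phi$ to the disc $|L-\ell|<K$. Two such extensions agree on the real points of their common domain, and hence on all of it. All the assertions follow from this formula.
\end{proof}

\subsection{The principal root}

\begin{theorem}\label{thm:direct}
Let $\omega$ have a short tail. There is $\rho(\omega)>0$ such that $\omega$ produces stripes at every frequency of the half-line
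\[
J(\omega)=\{\lambda>0:\ |1+i\lambda|>\rho(\omega)\},
\]
with $s_\lambda=\phi\big(\Log(\kappa(1+i\lambda))\big)$. On $J(\omega)$ the width is real analytic, and $\Im s_\lambda$ has the sign $\kappa$. Moreover,
\begin{equation}\label{eq:law}
W(\lambda)\sim2m(\gamma_\lambda)\quad(\lambda\to\infty),\qquad\text{where }N(\gamma_\lambda)=|1+i\lambda|.
\end{equation}
For $0<g\le1$ one may take $\rho(g\omega)=g\rho(\omega)$.
\end{theorem}

\begin{proof}
We claim that there is $\ell_0$ with the following property. For $\ell>\ell_0$ and $0<|\theta|<\pi$, the point $s^*=\phi(\ell+i\theta)$ is a simple root of $N=e^{\ell+i\theta}$, and it is the only root with $0\le\Re s\le\Re s^*$.

Put $\gamma=\phi(\ell)$, $m=m(\gamma)$, $q^*=\Im s^*$ and $\mathcal D=\{|s-\gamma|\le4/m\}$. By Lemmas~\ref{lem:tilt} and~\ref{lem:phi} and Cauchy's estimates, for large $\ell$ and all such $\theta$:
\begin{enumerate}
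\item[(a)] $|N'/N-m|\le m/10$ on $\mathcal D$;
\item[(b)] $|m(s^*-\gamma)-i\theta|\le1/10$;
\item[(c)] $t\mapsto\Im\phi(\ell+it)$ is odd and strictly increasing on $[-5,5]$.
\end{enumerate}
In particular $s^*$ is a simple root, $\Re s^*>0$, and $q^*$ has the sign of $\theta$.

Let $s=\gamma'+iq$ be a root with $0\le\gamma'\le\Re s^*$. Since $e^\ell\le\int|\omega|e^{\gamma'x}dx$, the number $\gamma'$ is large when $\ell$ is. Lemma~\ref{lem:tilt}(iii) with $p=0$ gives $N(\gamma')\ge e^\ell=N(\gamma)$, so $\gamma'\ge\gamma$. By (b), the rectangle $[\gamma,\Re s^*]+i[-|q^*|,|q^*|]$ lies in $\mathcal D$. By (a) and (b), $|q^*|\le5/m(\gamma')$, and $|N|$ increases from left to right in $\mathcal D$. If $|q|>|q^*|$, Lemma~\ref{lem:tilt}(iii) would give
\[
e^\ell=|N(\gamma'+iq)|<|N(\gamma'+iq^*)|\le|N(s^*)|=e^\ell.
\]
Hence $|q|\le|q^*|$ and $s\in\mathcal D$. By Lemma~\ref{lem:phi}, $s=\phi(\ell+it)$ with $|t|\le5$ and $t\equiv\theta$ modulo $2\pi$. By (c), $|t|\le|\theta|<\pi$. So $t=\theta$, and the claim is proved.

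Set $\rho(\omega)=e^{\ell_0}$ and apply Proposition~\ref{prop:far} with $\ell+i\theta=\Log(\kappa(1+i\lambda))$. Here $\theta$ has the sign $\kappa$, and $|\theta|\to\pi/2$ as $\lambda\to\infty$. This gives the formula for $s_\lambda$, its sign and the analyticity of $W$, and \eqref{eq:law} follows from \eqref{eq:phi}. Replacing $\omega$ by $g\omega$ replaces $\ell_0$ in the claim by $\ell_0+\log g$.
\end{proof}

\begin{corollary}\label{cor:laws}
If $R<\infty$, then $W(\lambda)\to2R$. If $R=\infty$ and $V(x)=\frac1p(x/\sigma_0)^p$ with $p>1$, then
\[
W(\lambda)\sim2\sigma_0\Big(\frac{p}{p-1}\log\lambda\Big)^{1/p}.
\]
\end{corollary}

\begin{proof}
The first case follows from $m\to R$. In the second, $m(\gamma)\sim x_\gamma=\sigma_0(\sigma_0\gamma)^{1/(p-1)}$. Integration gives $\log N(\gamma)\sim\frac{p-1}p(x_\gamma/\sigma_0)^p$, and we conclude by \eqref{eq:law}.
\end{proof}

The case $p=2$ is the law of \cite{BP}. At leading order the width depends only on the tail. The next section shows that the exact width depends on all of the kernel.

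\section{Determining the kernel from the width}\label{sec:inverse}

\begin{theorem}\label{thm:main}
Let $\omega_1,\omega_2$ have short tails, and put $J=J(\omega_1)\cap J(\omega_2)$. Let $\Lambda\subset J$ satisfy one of the following:
\begin{enumerate}
\item $\Lambda$ has an accumulation point in $J$;
\item $\Lambda$ contains a strictly increasing sequence $\lambda_n\to\infty$ with $\sum_n\lambda_n^{-\alpha}=\infty$ for some $\alpha>0$.
\end{enumerate}
If $W_1=W_2$ on $\Lambda$, then $\omega_1=\omega_2$.
\end{theorem}

The two tails are not assumed to have the same sign, range or profile, and the direction of drift is not part of the data. In the proof, an index $j\in\{1,2\}$ marks the objects attached to $\omega_j$.

\subsection{Reflection at infinite frequency}

\begin{lemma}\label{lem:all}
Under the hypotheses of Theorem~\ref{thm:main}, $W_1=W_2$ on $J$.
\end{lemma}

\begin{proof}
In the first case this follows from analyticity. For the second, Theorem~\ref{thm:direct} gives, for large real $\ell$,
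\begin{equation}\label{eq:Q}
\frac{\pi}{W_j(e^\ell)}=\Im\phi_j\big(\Log(\kappa_j+ie^\ell)\big)=\frac{\phi_j(L_+)-\phi_j(L_-)}{2i},
\end{equation}
where $L_\pm=\ell\pm i\pi/2+\Log(1\mp i\kappa_je^{-\ell})$. By Lemma~\ref{lem:phi}, the last expression is holomorphic and bounded on a half-strip $\{\Re\ell>\ell_1,\ |\Im\ell|<\pi/(2\alpha)\}$. The map $\ell\mapsto\sinh(\alpha(\ell-\ell_1))$ sends this half-strip conformally onto the right half-plane, and sends $\log\lambda_n$ to a real point $z_n\sim c\lambda_n^\alpha$. Since $\sum1/z_n=\infty$, these points violate the Blaschke condition. So $\pi/W_1-\pi/W_2$ vanishes at all large frequencies, and by analyticity on $J$.
\end{proof}

\begin{proposition}\label{prop:reflect}
Under the hypotheses of Theorem~\ref{thm:main}, there are $d_0\in\R$ and a series
\[
\Delta(\mu)=d_1\mu^{-2}+d_2\mu^{-4}+d_3\mu^{-6}+\cdots
\]
with real coefficients, convergent for large $|\mu|$, such that the entire functions
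\[
F(s)=N_1(s)-\kappa_1,\qquad G(s)=N_2(s-d_0)-\kappa_2
\]
satisfy
\begin{equation}\label{eq:conj}
G\big(t-\Delta(F(t))\big)=F(t)\qquad\text{for all large real }t.
\end{equation}
\end{proposition}

\begin{proof}
For large $r$, the functions $\psi_j(\mu)=\phi_j(\Log(\mu+\kappa_j))$ are holomorphic near $\{\Re\mu\ge0,\ |\mu|\ge r\}$. They commute with complex conjugation, are $O(\log|\mu|)$, and satisfy $N_j(\psi_j(\mu))-\kappa_j=\mu$.

By \eqref{eq:Q} and Lemma~\ref{lem:all}, $\delta=\psi_1-\psi_2$ is real on both imaginary half-lines. The Schwarz reflection $\delta(\mu)=\overline{\delta(-\bar\mu)}$ extends it to $\{|\mu|>r\}$. The extension is $O(\log|\mu|)$, so its singularity at infinity is removable. It also commutes with conjugation, and is therefore even with real coefficients. Write $\delta=d_0+\Delta$ with $\Delta(\infty)=0$. For large real $\mu$,
\[
G(\psi_1(\mu)-\Delta(\mu))=G(\psi_2(\mu)+d_0)=\mu.
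\]
Taking $\mu=F(t)$ gives \eqref{eq:conj}.
\end{proof}

\subsection{An auxiliary entire function}

It remains to eliminate the infinitely many coefficients $d_1,d_2,\dots$. For large real $s$, put
\[
y=1/F(s),\qquad a=F'(s)/F(s),\qquad m=m_1(s).
\]
Lemma~\ref{lem:tilt}(ii) also holds with $F$ in place of $N_1$. Taking its logarithm, differentiating twice at $w=0$, and using Lemma~\ref{lem:tilt}(i), we get
\begin{equation}\label{eq:sizes}
a\sim m,\qquad a'=o(m^2),\qquad c\le m=F(s)^{o(1)},\qquad s=O(\log F(s)).
\end{equation}
The following expansions come from Lagrange's inversion formula; see Appendix~\ref{app:lagrange}.

\begin{lemma}\label{lem:expand}
Let $D=G-F$. There is an entire function $E$, real on $\R$, such that $E'=-D$ and, as $s\to+\infty$,
\begin{align*}
D&=d_1ay+\Big(d_2a+\frac{d_1^2}2(a'-3a^2)\Big)y^3+O(m^3y^5),\\
E&=d_1y+\Big(\frac{d_2}3-\frac{d_1^2a}2\Big)y^3+\Big(\frac{d_3}5-d_1d_2a+\frac{d_1^3}6(5a^2-a')\Big)y^5+O(m^3y^7).
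\end{align*}
\end{lemma}

We compare this decay with the growth in the plane by means of the following result. Its extension from rays to curves is due to Hayman and Kjellberg \cite{HK}.

\begin{theorem}[Beurling \cite{beurling}]\label{thm:beurling}
Let $A$ be entire and $B(r)=\max_{|z|=r}|A(z)|$. If there is $K>1$ such that $|A(r)|\,B(r)^K\le1$ for all large $r>0$, then $A$ is constant.
\end{theorem}

\begin{lemma}\label{lem:vanish}
Let $s_0=|d_0|$. For large $r$, with $s=s_0+r$,
\begin{equation}\label{eq:growth}
\max_{|z-s_0|\le r}\big(|F(z)|+|G(z)|+|E(z)|\big)\le CsF(s).
\end{equation}
Consequently, let $A$ be a polynomial of degree $n\ge1$ in $F,G,E$. If $|A(s)|\le F(s)^{-k+o(1)}$ as $s\to+\infty$ for some $k>n$, then $A\equiv0$.
\end{lemma}

\begin{proof}
If $|z-s_0|\le r$, then $|\Re z|\le s$ and $|\Re z-d_0|\le s-d_0$. The kernels are even, so $\int|\omega_j|e^{\gamma x}dx$ increases with $|\gamma|$. Lemma~\ref{lem:tilt}(i) therefore gives $|F(z)|\le CF(s)$ and $|G(z)|\le CG(s)$. By Lemma~\ref{lem:expand}, $G(s)\sim F(s)$. Integrating $E'=F-G$ from $s_0$ completes the proof of \eqref{eq:growth}.

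By \eqref{eq:sizes} and \eqref{eq:growth}, the maximum of $|A|$ on $|z-s_0|=r$ is at most $F(s)^{n+o(1)}$. Theorem~\ref{thm:beurling}, applied to $A(s_0+\cdot)$ with $1<K<k/n$, shows that $A$ is constant. The constant is $0$ because $A(s)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: $d_1=0$.} Suppose that $d_1\ne0$, and consider the entire function
\[
A=E\,\frac{F+G}2-d_1-\frac{d_2}{3d_1^2}E^2.
\]
Since $(F+G)/2=y^{-1}+D/2$, Lemma~\ref{lem:expand} gives
\begin{align*}
E\,\frac{F+G}2&=d_1+\frac{d_2}3y^2+\Big(\frac{d_3}5-\frac{d_1d_2a}3-\frac{d_1^3}{12}(2a^2-a')\Big)y^4+O(m^3y^6),\\
\frac{d_2}{3d_1^2}E^2&=\frac{d_2}3y^2+\Big(\frac{2d_2^2}{9d_1}-\frac{d_1d_2a}3\Big)y^4+O(m^3y^6).
\end{align*}
Hence
\begin{equation}\label{eq:A}
A=\Big(\frac{d_3}5-\frac{2d_2^2}{9d_1}-\frac{d_1^3}{12}(2a^2-a')\Big)y^4+O(m^3y^6).
\end{equation}
Lemma~\ref{lem:vanish}, with $n=2$ and $k=4$, yields $A\equiv0$.

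This has two consequences. First, $E$ has no zeros, since $A=-d_1$ at a zero of $E$. Second, the coefficient of $y^4$ in \eqref{eq:A} is $O(m^3y^2)$ and so tends to $0$. As $2a^2-a'\sim2m^2$, the function $m$ must be bounded. Then $\log F(s)=O(s)$, and $E$ is of exponential type by \eqref{eq:growth}.

By Hadamard's theorem, $E(z)=E(0)e^{bz}$. Here $b$ is real and negative, because $E$ is real on $\R$ and tends to $0$ at $+\infty$. Thus $D(iq)=-bE(0)e^{ibq}$ has no limit as $q\to\infty$. But $D(iq)\to\kappa_1-\kappa_2$ by the Riemann--Lebesgue lemma, a contradiction.

\textbf{Step 2: conclusion.} With $d_1=0$, Lemma~\ref{lem:expand} gives $|D(s)|\le F(s)^{-3+o(1)}$. Lemma~\ref{lem:vanish}, with $n=1$ and $k=3$, yields $D\equiv0$, that is,
\[
\kappa_1(M_1(s)-1)=\kappa_2(M_2(s-d_0)-1),\qquad s\in\C.
\]
Letting $s\to i\infty$ gives $\kappa_1=\kappa_2$. By injectivity of the Fourier transform, $\omega_1(x)=e^{-d_0x}\omega_2(x)$. Both kernels are even and nonzero, so $d_0=0$.
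\end{proof}

\begin{remark}
When $d_1\neq0$, the function $D$ has $n=k=1$, which Lemma~\ref{lem:vanish} does not cover. This obstacle is real: the entire functions $F=e^s+\alpha_1e^{-s}$ and $G=e^s+\alpha_2e^{-s}$ satisfy \eqref{eq:conj} with $d_1=\alpha_2-\alpha_1$. Step~1 forces $G-F$ to be an exponential, as in this example, and only then excludes it by the Riemann--Lebesgue lemma.
\end{remark}

\subsection{Exponential tails}

Theorem~\ref{thm:main} becomes false if a linear function $V$ is allowed in \eqref{eq:tail} when $R=\infty$.

\begin{theorem}\label{thm:counter}
There are $\eta_0>0$ and continuous even kernels $\omega_\eta$, $|\eta|<\eta_0$, with $\|\omega_\eta\|_1<1$, such that
\[
\omega_0(x)=-\tfrac14e^{-|x|},\qquad\omega_\eta(x)\sim-c_\eta e^{-(1+\eta)|x|}\quad(|x|\to\infty),\qquad c_\eta>0.
\]
At every frequency $\lambda\ge2$ they all produce stripes, with the same width and the same drift velocity.
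\end{theorem}

\begin{proof}
The transform of $\omega_0$ is $M_0(s)=-1/(2(1-s^2))$. Consider
\[
\chi(s)=\frac{s\sqrt{6-5s^2}}{3-2s^2},\qquad\text{which satisfies}\qquad\chi^2=1-\frac9{4(M_0-1)^2},\quad\chi(1)=1.
\]
With the principal square root, $\chi$ is holomorphic in $|\Re s|<\sqrt{6/5}$, odd, and real on the real axis. It is bounded, together with $\chi'$, in every narrower closed strip.

Fix $(5/4)^{1/4}<b<b'<\sqrt{6/5}$. For small real $\eta$ and $w$ near the strip $|\Re w|\le b$, the map $s\mapsto w-\eta\chi(s)$ is a contraction of the strip $|\Re s|\le b'$. Its fixed point $\Theta_\eta(w)=w+O(\eta)$ is a holomorphic inverse of $s\mapsto s+\eta\chi(s)$, odd and real on the real axis. Put $M_\eta=M_0\circ\Theta_\eta$. This function is even and meromorphic in $|\Re w|\le b$, and it is $O(|w|^{-2})$ at infinity, uniformly in $\eta$. Its only poles are the simple poles $\pm(1+\eta)$, and its residue at $1+\eta$ is $c_\eta=\frac14(1+\eta\chi'(1))>0$.

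Define $\omega_\eta(x)=\frac1{2\pi i}\int_{i\R}M_\eta(w)e^{-wx}dw$. This kernel is real, even and continuous. Shifting the line of integration gives
\[
\omega_\eta(x)=-c_\eta e^{-(1+\eta)|x|}+O(e^{-b|x|}),
\]
uniformly in $\eta$. So $M_\eta$ continues the Laplace transform of $\omega_\eta$. By dominated convergence, $\|\omega_\eta\|_1\to\frac12$ as $\eta\to0$.

The roots of $M_0=1+i\lambda$ are the simple roots $\pm s_\lambda$, where $s_\lambda^2=1+1/(2(1+i\lambda))$ and $\Re s_\lambda>0$. For $\lambda\ge2$ we have $1<\Re s_\lambda\le|s_\lambda|\le(5/4)^{1/4}$. Hence, for $\eta$ small independently of $\lambda$, the roots of $M_\eta=1+i\lambda$ in $|\Re w|\le b$ are exactly $\pm(s_\lambda+\eta\chi(s_\lambda))$, and Proposition~\ref{prop:far} applies. Since
\[
\chi(s_\lambda)^2=1+\frac9{4\lambda^2}>0,
\]
the shift $\eta\chi(s_\lambda)$ is real. The imaginary part of the exponent is therefore independent of $\eta$.
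\end{proof}

\begin{remark}
If the drift is ignored, two kernels can have equal widths at \emph{every} $\lambda>0$. For $0<g<\frac12$, the kernels $\pm g\sech(\pi x/2)$ have transforms $\pm2g/\cos s$. The cosine takes each nonreal value exactly once in $0\le\Re s\le\pi$, at an interior point, and $\cos(\pi-s)=-\cos s$. So the two exponents have the form $s_\lambda$ and $\pi-s_\lambda$.
\end{remark}

Uniqueness does hold when both kernels are finite sums of terms $|x|^ne^{-\alpha|x|}\cos(\beta|x|+\theta)$ with $\alpha>0$, as are the usual differences of exponentials.

\begin{proposition}
Suppose that $M_1$ and $M_2$ are rational, and that both kernels produce stripes of equal width at every frequency of some open interval. Then $\omega_1=\omega_2$.
\end{proposition}

\begin{proof}
By \eqref{eq:inv}, on $x>0$ the function $U_\lambda$ is a finite sum of polynomials times $e^{-sx}$, over roots $s$ of \eqref{eq:disp}. So $s_\lambda$ is one of these roots. After shrinking the interval, all roots are given by finitely many holomorphic branches $\psi_j(\mu)$ of the inverse of $M_j-1$, evaluated at $\mu=i\lambda$. By evenness, the negative of a branch is a branch. Hence, for some pair of branches, $\delta=\psi_1-\psi_2$ is real at uncountably many points $i\lambda$. Therefore $\delta(\mu)=\overline{\delta(-\bar\mu)}$ identically.

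The function $\delta$ is algebraic. Since $M_j(\infty)=0$, its continuations can have poles only over $\mu=-1$. By the identity above, they can have poles only over $\mu=1$. So $\delta$ has no poles on its compact Riemann surface and is a constant $d$. Thus $M_1(s)=M_2(s-d)$. By evenness, $M_2(s-d)=M_2(s+d)$, and a nonconstant rational function has no nonzero period. Hence $d=0$.
\end{proof}

\section{Application to visual processing}\label{sec:visual}

In the cortical coordinates $(x_1,x_2)$ used in \cite{BP}, $x_1$ is the logarithm of the eccentricity. The input $\varepsilon H(-x_1)\cos(\lambda t)$ represents a central disc flickering with contrast $\varepsilon$. Stripes parallel to the $x_2$-axis represent concentric rings, and the percept is the binary pattern $\{u^\star>0\}$.

Let $\Omega$ be a radial kernel on $\R^2$ with $\|\Omega\|_1<1$. By uniqueness, the periodic state depends only on $x_1$. It solves the one-dimensional equation with the marginal kernel
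\[
\omega(x_1)=\int_\R\Omega(x_1,x_2)\,dx_2.
\]
The marginal is bounded and short-tailed when, for instance, $\Omega$ is a nonzero finite combination of centred Gaussians. The next result shows that low-contrast percepts determine $\Omega$ even if the firing rate is unknown.

\begin{corollary}
For $j=1,2$, let $\Omega_j$ be a radial kernel with $\|\Omega_j\|_1<1$ whose marginal $\omega_j$ is bounded and short-tailed. Let $f_j$ be $1$-Lipschitz, with $f_j(0)=0$ and $f_j'(0)=1$. Let $\Lambda$ be as in Theorem~\ref{thm:main}. Suppose that for each $\lambda\in\Lambda$ there are $X>0$ and a sequence of contrasts $\varepsilon\to0^+$ for which the two periodic states have the same binary pattern on $\{x_1>X\}$ at time $t=0$. Then $\Omega_1=\Omega_2$.
\end{corollary}

\begin{proof}
Fix $\lambda\in\Lambda$ and drop the index $j$ for a moment. The periodic state $u_\varepsilon$ satisfies
\[
u_\varepsilon(t)=\int_0^\infty e^{-\tau}\big(\omega*f(u_\varepsilon)+\varepsilon I\big)(t-\tau)\,d\tau.
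\]
Hence $\|u_\varepsilon\|_\infty\le\varepsilon/(1-\|\omega\|_1)$. With $u^\star$ as in \eqref{eq:U}, it follows that
\[
(1-\|\omega\|_1)\|u_\varepsilon-\varepsilon u^\star\|_\infty\le\|f(u_\varepsilon)-u_\varepsilon\|_\infty=o(\varepsilon).
\]
Equality of the binary patterns therefore gives $u_1^\star(x,0)u_2^\star(x,0)\ge0$ for $x>X$. If $W_1(\lambda)\ne W_2(\lambda)$, the product of the two cosines in \eqref{eq:wave} is a nonzero almost periodic function of $x$ with mean zero. Its lower limit at $+\infty$ is then negative, a contradiction. So $W_1=W_2$ on $\Lambda$, and $\omega_1=\omega_2$ by Theorem~\ref{thm:main}. Finally, $\hat\omega_j$ is the restriction of the radial function $\hat\Omega_j$ to a line through the origin, so $\Omega_1=\Omega_2$.
\end{proof}

For a short-tailed marginal, two features can be read directly from the linear response. By Theorem~\ref{thm:direct}, distant rings contract at high frequency when the tail is inhibitory, and expand when it is excitatory. By \eqref{eq:law}, their cortical width stays bounded as $\lambda\to\infty$ exactly when the marginal has finite range, and it then tends to twice that range.

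\section{Conclusions and future works}

The width of flicker-induced stripes records only the imaginary part of one root of the dispersion relation. Its high-frequency values nevertheless determine the whole kernel among short-tailed kernels, while for exponential tails they can leave a continuum of possibilities.

Theorem~\ref{thm:main} concerns exact data, and gives neither a stability estimate nor an algorithm. It also needs frequencies above a threshold that depends on both kernels. The threshold disappears at weak coupling, since $J(g\omega)=(0,\infty)$ for small $g$. We do not know whether an arbitrary band of frequencies suffices in general, nor whether uniqueness holds for superexponential tails that oscillate or violate the regularity in Definition~\ref{def:tail}.

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

We use a standard bound, see for instance \cite{KS}: there are universal $c,C>0$ such that every log-concave probability density $P$ on $\R$, with mean $\bar x$ and variance $\tau^2$, satisfies
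\begin{equation}\label{eq:envelope}
P(x)\le C\tau^{-1}e^{-c|x-\bar x|/\tau}.
\end{equation}

\textbf{Step 1: concentration.} Increasing $x_0$ slightly, we may assume that the slopes of $V$ are bounded below. Let $P$ be the density proportional to $e^{\gamma x-V(x)}$ on $(x_0,R)$, with mean $\bar x$ and variance $\tau^2$. By Chebyshev's inequality there is a point $\xi$ with $|\xi-\bar x|\le2\tau$ and $P(\xi)\ge1/(6\tau)$. We claim that
\begin{equation}\label{eq:conc}
\bar x\to R,\qquad\tau/\bar x\to0,\qquad\tau\ge c/\gamma.
\end{equation}

If $R<\infty$ and $x_0<r<r'<R$, the mass of $(x_0,r)$ is $O(e^{\gamma(r-r')})$. This gives the first two claims.

If $R=\infty$, the maximum of $P$ is attained at $x_\gamma\to\infty$, and
\[
K_\gamma=x_\gamma^2\min_{[x_\gamma/2,\,3x_\gamma/2]}V''\longrightarrow\infty.
\]
Taylor's formula for $|t|\le\frac12$ and convexity for $|t|\ge\frac12$ give
\[
P(x_\gamma(1+t))\le P(x_\gamma)\exp\big(-\tfrac12K_\gamma\min(t^2,|t|/2)\big).
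\]
Integrating in $t$ shows that $x_\gamma P(x_\gamma)\to\infty$, so $\tau=o(x_\gamma)$ by \eqref{eq:envelope}. Since $P(x_\gamma)\ge1/(6\tau)$, the same bound gives $|x_\gamma-\bar x|\le C\tau$. Thus $\bar x\sim x_\gamma$, and the first two claims hold again.

In both cases $\xi\to R$, and the slopes of $\log P$ are at most $2\gamma$ for large $\gamma$. Hence $P\ge e^{-2}/(6\tau)$ on $[\xi-1/\gamma,\xi]$, which proves the third claim.

\textbf{Step 2: proof of (i) and (ii).} Write $N=T+Z$, where $T(s)=\int_{x_0}^R|\omega|e^{sx}dx$. For $\Re s\ge0$,
\begin{equation}\label{eq:rest}
|Z(s)|+|Z'(s)|\le\int_{-\infty}^{x_0}(1+|x|)|\omega|e^{x\Re s}dx\le Ce^{x_0\Re s}.
\end{equation}
Let $X$ be a random variable with density $|\omega|e^{\gamma x}/T(\gamma)$ on $(x_0,R)$. Its mean is $\bar m=T'/T$ and its variance is $\sigma^2=\bar m'$. By \eqref{eq:tail}, its density lies between two fixed multiples of $P$. So $c\tau\le\sigma\le C\tau$ and $|\bar m-\bar x|\le C\tau$. Therefore \eqref{eq:conc} holds for $\bar m$ and $\sigma$, and $Y=(X-\bar m)/\sigma$ has a density bounded by $Ce^{-c|\cdot|}$, uniformly in $\gamma$.

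We have $(\log\bar m)'=\sigma^2/\bar m=o((\log T)')$, so $\bar m=T^{o(1)}$. Also $\gamma^{-1}\log T\to R>x_0$, so $\gamma=T^{o(1)}$ and $e^{x_0\gamma}\le T^{1-c}$. As $\sigma\ge c/\gamma$, it follows that
\begin{equation}\label{eq:small}
(\bar m/\sigma)^2\,e^{x_0\gamma}/T(\gamma)\to0.
\end{equation}
With \eqref{eq:rest}, this gives $N\sim T\sim\int|\omega|e^{\gamma x}dx$ and $m\sim\bar m\sim\bar x$, which proves (i). For (ii), the contribution of $Z$ is negligible by \eqref{eq:rest} and \eqref{eq:small}, while
\[
\frac{T(\gamma+w/m)}{T(\gamma)}=e^{w\bar m/m}\,\mathbb E\,e^{w\sigma Y/m}\longrightarrow e^w,
\]
because $\sigma/m\to0$.

\textbf{Step 3: proof of (iii).} For real $t$, let
\[
\varphi(t)=\mathbb E\,e^{itY},\qquad\Phi(t)=e^{-it\bar m/\sigma}\,\frac{N(\gamma+it/\sigma)}{T(\gamma)}.
\]
Then
\[
\Phi(t)-\varphi(t)=\frac{\kappa}{T(\gamma)}\int_{-\infty}^{x_0}\omega(x)e^{\gamma x}e^{it(x-\bar m)/\sigma}dx.
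\]
By \eqref{eq:small}, this difference and its first two derivatives tend to $0$ uniformly on $\R$. The function $|\varphi|^2$ has second derivative $-2$ at the origin, and its third derivative is bounded uniformly in $\gamma$. So there is $t_0>0$, independent of $\gamma$, such that $(|\Phi|^2)''\le-1$ on $[-t_0,t_0]$ for large $\gamma$. Since $|\Phi|$ is even, it is strictly decreasing on $[0,t_0]$.

Now let $|t|\ge t_0$ and write $|\varphi(t)|=\mathbb E\cos(tY-\theta)$. The set of $v\in[-2,2]$ with $\cos(tv-\theta)>1-\epsilon$ has measure $O(\sqrt\epsilon)$, uniformly in $t$ and $\theta$. The density of $Y$ is uniformly bounded, and $|Y|\le2$ with probability at least $\frac34$. So for a small fixed $\epsilon$, we have $\cos(tY-\theta)\le1-\epsilon$ with probability at least $\frac12$. Thus $|\Phi(t)|\le1-\epsilon/2+o(1)$, uniformly for $|t|\ge t_0$.

Finally, if $|p|\le5/m$, then $\sigma p\to0$ and $|\Phi(\sigma p)|\to1$ uniformly. The last two paragraphs give $|\Phi(\sigma q)|<|\Phi(\sigma p)|$ for all $|q|>|p|$, once $\gamma$ is large. This is (iii). \qed

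\subsection{Proof of Lemma~\ref{lem:expand}}\label{app:lagrange}

Lagrange's theorem \cite[\S7.32]{WW} states the following. Let $h$ and $F$ be holomorphic near a closed disc centred at $s$, with $|h|$ smaller than the radius on the boundary circle. Then $t=s+h(t)$ has exactly one root in the disc, and at this root
\[
F(t)=F(s)+\sum_{n\ge1}\frac1{n!}\big(h^nF'\big)^{(n-1)}(s).
\]
We take $h=\Delta\circ F$ and the disc $|t-s|\le1/m$. By Lemma~\ref{lem:tilt}(ii), on this disc
\[
c/y\le|F|\le C/y,\qquad|F'|\le Cm/y,\qquad|h|\le Cy^2.
\]
Since $my^2\to0$, the theorem applies for large $s$. The root is real by uniqueness, so \eqref{eq:conj} gives $F(t)=G(s)$. Thus
\begin{equation}\label{eq:Dseries}
D=\sum_{n\ge1}\frac1{n!}\big(\Delta(F)^nF'\big)^{(n-1)}.
\end{equation}
By Cauchy's estimate, the $n$-th term is at most $(Cmy^2)^n/y$ in modulus.

Let $Q_n(\mu)=\int_\mu^\infty\Delta^n$. It is holomorphic near infinity, with $|Q_n(\mu)|\le C^n|\mu|^{1-2n}$. Put
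\begin{equation}\label{eq:Eseries}
E=\sum_{n\ge1}\frac1{n!}\big(Q_n(F)\big)^{(n-1)}.
\end{equation}
Its $n$-th term is at most $(Cmy^2)^n/(my)$ in modulus. Both series converge locally uniformly for large real $s$, and termwise differentiation gives $E'=-D$. Since $D$ is entire and real on $\R$, the function $E$ extends to an entire function that is real on $\R$.

We keep two terms of \eqref{eq:Dseries} and three terms of \eqref{eq:Eseries}, and expand $\Delta$. By Cauchy's estimate, each derivative of a remainder costs a factor $O(m)$. We obtain
\begin{align*}
D&=d_1ay+d_2ay^3+\frac{d_1^2}2(ay^3)'+O(m^3y^5),\\
E&=d_1y+\frac{d_2}3y^3+\frac{d_3}5y^5+\frac12\Big(\frac{d_1^2}3y^3+\frac{2d_1d_2}5y^5\Big)'+\frac{d_1^3}{30}(y^5)''+O(m^3y^7).
\end{align*}
The lemma follows from $y'=-ay$. \qed

\end{document}
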